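\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prp}{Property}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{Coupled Spherical Integrals at Extensive Rank:\\ Sharp Limits of Factorization under Independent Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bohnacker and M\"uller showed that a coupled spherical integral in which every column carries its own matrix factorizes into rank-one integrals, at high temperature and rank $M=O(N^{1/2-\epsilon})$. We study how far the rank can be raised, over the orthogonal group, when these matrices are bounded and independently rotated. At high temperature, factorization persists for $M\le\min\{N,2N/\|\Gamma\|\}$, where $\|\Gamma\|$ is the largest norm of the normalized Jacobians of the operator-valued Stieltjes transforms. An example shows that the constant $2$ cannot be increased. In particular, the integral factorizes up to full rank if the temperature-scaled matrices have spectral width at most $1$, and this constant is optimal too. If the matrices have a common limit and the temperature parameter lies outside the closure of the domain of its R-transform, factorization holds if and only if $M=o(N)$. For independent Gaussian block matrices with a common variance profile, it holds at a given linear rank, full rank included, exactly when the temperature-scaled profile has norm at most $1$.
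\end{abstract}

\noindent\textit{MSC:} 60B20, 46L54, 82B44.\quad
\textit{Keywords:} spherical integral, extensive rank, operator-valued R-transform, second moment method.

\section{Introduction}
The spherical, or Harish-Chandra--Itzykson--Zuber, integral of two real symmetric $N\times N$ matrices $D$ and $E$ is
\[
\int\exp\{N\tr(DU^TEU)\}\dd U,
\]
where $\mathrm dU$ is Haar measure on the orthogonal group. For small $D$ of rank one, Guionnet and Ma\"ida \cite{GM} expressed its exponent through the R-transform of $E$. They also proved that at rank $O(N^{1/2-\epsilon})$ the exponent is a sum of rank-one exponents. Collins and \'Sniady \cite{CS} reached rank $o(N)$ in the absence of outliers. Outliers and low temperatures are treated in \cite{GH} at bounded rank and in \cite{HK} at rank $o(N)$. At rank proportional to $N$ this additivity is lost in general. The exponent then solves a variational problem \cite{GZ}, whose numerical treatment is the subject of \cite{MM}.

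Bohnacker and M\"uller \cite{BM} couple $L$ such integrals. In the most general version \cite[Theorem 2.3]{BM}, each of $M$ columns has its own symmetric block matrix $Z_i=(E_{lk,i})_{l,k=1}^L$ and its own temperature parameters $\theta_{l,i}>0$:
\begin{equation}\label{eq:BM}
\int\exp\Big\{N\sum_{i=1}^M\sum_{l,k=1}^L\sqrt{\theta_{l,i}\theta_{k,i}}\;u_{l,i}^TE_{lk,i}u_{k,i}\Big\}\prod_{l=1}^L\mathrm dU_l .
\end{equation}
Here $u_{l,i}$ is the $i$th column of $U_l$. Put $P_i=\diag(2\theta_{1,i},\dots,2\theta_{L,i})$. For R-cyclic limits, high temperature and $M=O(N^{1/2-\epsilon})$, they show that the logarithm of \eqref{eq:BM}, divided by $NM$, is asymptotically the average of the rank-one exponents
\begin{equation}\label{eq:R}
\frac12\int_0^1\tr\big(R_i(wP_i)P_i\big)\dd w ,
\end{equation}
where $R_i$ is the limiting R-transform of $Z_i$ over the diagonal $L\times L$ matrices.

We ask how far the rank in this theorem can be raised. Some assumption on the relative position of the $Z_i$ is needed. For example, if $L=1$, $M=N$ and all columns carry the same data, the integrand is constant and only the first cumulant survives. We take the $Z_i$ in generic position, by conjugating them with independent block-diagonal Haar matrices. This changes neither the rank-one integrals nor \eqref{eq:R}. It uses the dependence on $i$ in \eqref{eq:BM} and has no counterpart for the classical integral. In this setting we prove the following for uniformly bounded matrices.
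\begin{itemize}
\item At high temperature, \eqref{eq:BM} factorizes up to rank $\min\{N,2N/\|\Gamma\|\}$, where $\Gamma$ is a normalization of the Jacobian in \cite[Lemma 4.1]{BM}. The constant $2$ is optimal at every linear rank.
\item If the $Z_i$ have a common limit and $P_i=P$ lies outside the closure of the domain of its R-transform, then \eqref{eq:BM} factorizes exactly when $M=o(N)$.
\item Factorization holds up to $M=N$ if every $P_i^{1/2}Z_iP_i^{1/2}$ has spectral width at most $1$. No larger constant works at any linear rank.
\end{itemize}
For Gaussian blocks we find the exact range of temperatures in which factorization holds. It is the same at all linear ranks.

The positive results use the second moment method, which was applied to a single Haar-rotated coupling matrix in \cite{BS}. Two estimates produce the constant $2$. First, after a truncation, two samples from a rank-one Gibbs measure are no more likely to overlap than two uniform vectors in dimension $N/\|\Gamma\|$, on the exponential scale. Second, $M$ diagonal entries of a Haar matrix obey the tail bound of independent spheres of dimension about $N-M/2$. The negative result at low temperature is a planting argument in the style of \cite{AC}. Each column condenses on a small random subspace, and these subspaces are not orthogonal enough to carry the condensates without a cost.

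Section~\ref{sec:results} states the results, Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:proofs} contains the proofs.

\section{Statement of the Main Results}\label{sec:results}
Throughout, $L$ is fixed and $1\le M=M(N)\le N$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Tr=\frac1N\tr$. The projection onto a subspace $V$ is $\Pi_V$, and the projection onto the $l$th block of $\R^{LN}$ is $e_l$. A diagonal matrix $T=\diag(t_1,\dots,t_L)$ acts as $\sum_lt_le_l$. Let $\Omega=(S^{N-1})^L\subset\R^{LN}$, with uniform probability measure $\mathrm du$. We put $u_i=(u_{1,i},\dots,u_{L,i})\in\Omega$ and $\mathrm dU=\prod_l\mathrm dU_l$. The temperatures are absorbed into the matrices $H_i=P_i^{1/2}Z_iP_i^{1/2}$, whose dependence on $N$ is suppressed.

\begin{definition}[Factorization]\label{def:model}
Let $H_1,\dots,H_M$ be symmetric $LN\times LN$ matrices with $\|H_i\|\le K$, where $K$ does not depend on $N$. Let $O_i=\bigoplus_lO_{l,i}$, with independent Haar orthogonal $N\times N$ matrices $O_{l,i}$. Define
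\[
J_N=\int\exp\Big\{\frac N2\sum_{i=1}^M\langle O_iu_i,H_iO_iu_i\rangle\Big\}\dd U,\qquad
I_{N,i}=\int_\Omega e^{\frac N2\langle u,H_iu\rangle}\dd u,
\]
and the \emph{defect}
\[
\Delta_N=\frac1{NM}\Big(\sum_{i=1}^M\log I_{N,i}-\log J_N\Big).
\]
We say that $J_N$ \emph{factorizes} if $\E|\Delta_N|\to0$.
\end{definition}

Let $\varphi_i(u)=e^{\frac N2\langle u,H_iu\rangle}/I_{N,i}$ be the rank-one Gibbs density. Then
\begin{equation}\label{eq:ratio}
e^{-NM\Delta_N}=\int\prod_{i=1}^M\varphi_i(O_iu_i)\dd U
\end{equation}
has mean $1$. Hence the negative part of $\Delta_N$ has mean at most $1/(NM)$, and factorization is equivalent to $\limsup\E\Delta_N\le0$.

\begin{definition}[High temperature]\label{def:high}
The family $(H_i)$ is at \emph{high temperature} if there are $\eta>0$ and diagonal matrices $T_i$ such that, for all large $N$ and all $i$ and $l$,
\[
T_i-H_i\succeq\eta I,\qquad \Tr(e_lC_i)=1,\qquad\text{where } C_i=(T_i-H_i)^{-1}.
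\]
In this case we set $\Gamma_i=\big(\Tr(e_lC_ie_kC_i)\big)_{l,k=1}^L$.
\end{definition}

This is the finite-$N$ condition used in the proofs of \cite{BM}. It says that the empirical Stieltjes transform $S\mapsto\diag\big(\Tr(e_l(Z_i-S)^{-1})\big)_l$ takes the value $-P_i$ at a point $S_i=P_i^{-1}T_i$ separated from the spectrum. The Jacobian of the transform at that point is $P_i\Gamma_iP_i$. We do not assume R-cyclicity.

\begin{theorem}[Factorization up to linear rank]\label{thm:pos}
The integral $J_N$ factorizes in each of the following cases:
\begin{enumerate}
\item[(a)] $M=o(N)$;
\item[(b)] the family is at high temperature and $M\max_i\|\Gamma_i\|\le2N$.
\end{enumerate}
\end{theorem}

Thus, whenever the rank-one exponents are given by \eqref{eq:R} uniformly in $i$, the formula of \cite{BM} holds in this range with no correction in $M/N$.

\begin{theorem}[The constant $2$ is optimal]\label{thm:two}
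Let $\alpha\in(0,1]$, $M=\lfloor\alpha N\rfloor$ and $\kappa>2$. There is a high-temperature family with $L=1$ and $M\max_i\|\Gamma_i\|\le\kappa N$ such that $\Pr(\Delta_N\ge1)\to1$.
\end{theorem}

Next we turn to the role of the temperature.

\begin{definition}[Low temperature]\label{def:low}
Let $H$ be self-adjoint in a von Neumann algebra with a faithful normal trace $\tau$ and projections $e_l$ such that $\sum_le_l=1$ and $\tau(e_l)=1$. Suppose that $\Tr f(H_i,e_1,\dots,e_L)\to\tau(f(H,e_1,\dots,e_L))$, uniformly in $i$, for every noncommutative polynomial $f$. The family is at \emph{low temperature} if $(1,\dots,1)$ is not in the closure of
\begin{equation}\label{eq:range}
\Big\{\big(\tau(e_l(T-H)^{-1})\big)_{l=1}^L:\ T\text{ diagonal},\ T-H\text{ positive and invertible}\Big\}.
\end{equation}
\end{definition}

For $H=P^{1/2}ZP^{1/2}$, this says that $-P$ is not a limit of values of the Stieltjes transform of $Z$ on $\{S\succ Z\}$. In other words, $P$ is outside the closure of the natural domain of the R-transform.

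\begin{theorem}[Failure at every linear rank]\label{thm:neg}
Let the family be at low temperature and let $\alpha>0$. There is $c=c(H,K,\alpha)>0$ such that $\Pr(\Delta_N\ge c)\to1$ along every sequence of $N$ with $M\ge\alpha N$. Consequently, $J_N$ factorizes if and only if $M=o(N)$.
\end{theorem}

For Gaussian matrices the two regimes meet. Let $B$ be a symmetric $L\times L$ matrix with nonnegative entries. A \emph{Gaussian matrix with profile $B$} is symmetric, with independent centred Gaussian entries on and above the diagonal. Their variance is $B_{lk}/N$ in block $(l,k)$, doubled on the main diagonal. Its law is invariant under block rotations, so the $O_i$ may be omitted. We define $J_N$, $\Delta_N$ and factorization as before, with $\E$ including the Gaussian average.

\begin{theorem}[Gaussian blocks]\label{thm:gauss}
Let $H_1,\dots,H_M$ be independent Gaussian matrices with profile $B$.
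\begin{enumerate}
\item[(a)] If $\|B\|<1$, there is a constant $c_B$ such that, for all $M\le N$,
\[
0\le\frac14\sum_{l,k}B_{lk}-\frac1{NM}\E\log J_N\le\frac{c_B}N .
\]
\item[(b)] If $M/N\to\alpha\in(0,1]$, then $J_N$ factorizes if and only if $\|B\|\le1$.
\end{enumerate}
\end{theorem}

The quantity $\frac14\sum B_{lk}$ is \eqref{eq:R} for the semicircular limit. Our last statement involves only the extreme eigenvalues.

\begin{corollary}[Optimal spectral width]\label{cor:width}
In the setting of Definition~\ref{def:model}, if $\lambda_{\max}(H_i)-\lambda_{\min}(H_i)\le1$ for all $i$, then $J_N$ factorizes for every $M\le N$. For every $w>1$ there is a family with $L=1$ and $0\preceq H_i\preceq wI$ that factorizes only if $M=o(N)$.
\end{corollary}

\begin{proof}
Multiplying all $H_i$ by $1-\epsilon$ changes $\Delta_N$ by at most $LK\epsilon$, and adding a scalar to $H_i$ does not change it. So we may assume $\eta I\preceq H_i\preceq(1-\eta)I$ for some $\eta>0$. Drop the index $i$.

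The minimizer of $\sum_lt_l-\Tr\log(T-H)$ over diagonal $T\succ H$ satisfies $\Tr(e_lC)=1$, where $C=(T-H)^{-1}$. Since $C\succeq(T-\eta I)^{-1}$, we get $t_l\ge1+\eta$ and therefore $T-H\succeq2\eta I$. Inserting $HC=TC-I$ into $CH^2C\preceq CHC$ gives
\[
C(T^2-T)C\preceq CT+TC-C-I .
\]
Apply $\Tr(e_l\,\cdot)$ and put $v_l=t_l(t_l-1)>0$. This yields $(\Gamma v)_l\le2(t_l-1)\le2v_l$. As $\Gamma$ is symmetric with nonnegative entries, $\|\Gamma\|\le2$, and Theorem~\ref{thm:pos}(b) applies.

For the second claim, let all $H_i$ be equal, with spectrum in $[0,w]$ and limiting spectral law
\[
\mu=(1-\epsilon)\delta_0+2\epsilon w^{-2}(w-x)\mathbf 1_{[0,w]}(x)\dd x,\qquad 0<\epsilon<\min\{1,w-1\}.
\]
Then $\int(t-x)^{-1}\dd\mu\le(1+\epsilon)/w<1$ for all $t>w$, so Theorem~\ref{thm:neg} applies.
\end{proof}

We treat only the orthogonal group. Theorem~\ref{thm:two} shows that the constant in Theorem~\ref{thm:pos}(b) is the best one valid for all families, but we do not determine the critical rank of each individual family. Also, Definitions~\ref{def:high} and~\ref{def:low} do not cover the boundary of \eqref{eq:range}, or families that leave high temperature only because of outliers.

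\section{Preliminaries}\label{sec:prelim}
\subsection{Gaussian representation and concentration}
The first property is the change of measure used in \cite{GM,BM}.

\begin{prp}[Gaussian representation]\label{prp:gauss}
Let $A$ be a symmetric $LN\times LN$ matrix with spectrum in a fixed compact subset of $(0,\infty)$. Let $g\sim\mathcal N(0,A^{-1}/N)$ have blocks $g_l$, and put $\hat g=(g_l/|g_l|)_l\in\Omega$. Let $\mathcal A$ be the event that $\big||g_l|^2-1\big|\le\epsilon_N$ for all $l$, where $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$. Then, as measures on $\Omega$ and with a uniform error,
\[
e^{-\frac N2\langle u,Au\rangle}\dd u=e^{-NL/2+o(N)}(\det A)^{-1/2}\Pr(\mathcal A,\ \hat g\in\mathrm du).
\]
If $\Tr(e_lA^{-1})\to1$ for all $l$ and $\epsilon_N\to0$ slowly enough, then $\Pr(\mathcal A)\to1$.
\end{prp}

\begin{prp}[Concentration, {\cite[Theorem 5.17]{Me}}]\label{prp:conc}
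There is an absolute constant $c>0$ with the following property. Let $N\ge3$, and let $f$ be $\ell$-Lipschitz for the Euclidean distance on a finite product of copies of $SO(N)$, or of $S^{N-1}$. Then $\Pr(|f-\E f|\ge t)\le2e^{-cNt^2/\ell^2}$ under the uniform measure.
\end{prp}

\subsection{The diagonal of a Haar matrix}
In this subsection $U$ is a single Haar orthogonal $N\times N$ matrix. Put
\[
y(x)=-\tfrac12\log(1-x^2)=\sum_{j\ge1}\frac{x^{2j}}{2j}.
\]

\begin{prp}[Joint tails]\label{prp:tail}
For $m_1,\dots,m_M\in[0,1)$,
\[
\Pr\big(|U_{ii}|\ge m_i\text{ for all }i\le M\big)\le2^M\exp\Big\{-\Big(N-\frac{M+1}2\Big)\sum_{i=1}^My(m_i)\Big\}.
\]
\end{prp}

The Brascamp--Lieb inequality on $SO(N)$ of \cite{BCLM} gives such a bound with coefficient about $N/2$. For $M<N$ we need the larger coefficient above. The Gaussian case requires a bound that is sharp for small entries instead. We derive it from classical formulas.

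\begin{prp}[Laplace transform]\label{prp:laplace}
For $a\in\R^N$, we have $\E\exp\{\sum_ia_iU_{ii}\}\le\exp\{|a|^2/(2N)\}$.
\end{prp}

\section{Proofs}\label{sec:proofs}
All error terms below are uniform in the column index $i$.

\begin{proof}[Proof of Property~\ref{prp:gauss}]
The density of $g$ with respect to $\mathcal N(0,I/N)$ is $(\det A)^{1/2}e^{-\frac N2\langle g,(A-I)g\rangle}$. On $\mathcal A$ it equals $(\det A)^{1/2}e^{NL/2-\frac N2\langle\hat g,A\hat g\rangle+o(N)}$. Under $\mathcal N(0,I/N)$, the vector $\hat g$ is uniform and independent of $\mathcal A$, and $\mathcal A$ has probability tending to $1$. This gives the formula. The last claim follows from Chebyshev's inequality, since a quadratic form in $g$ with bounded matrix has variance $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:tail}]
Let $\Psi(a)=\log\E\exp\{\sum_{i\le M}a_iU_{ii}\}$ and let $\Psi^*$ be its Legendre transform. The support of $(U_{ii})_{i\le M}$ has convex hull $[-1,1]^M$. Hence $\Psi$ is strictly convex, and $\nabla\Psi$ is a diffeomorphism onto $(-1,1)^M$ with inverse $\nabla\Psi^*$. Since $\Psi$ is even in each variable, the coordinates of $a=\nabla\Psi^*(m)$ have the same signs as those of $m$. By sign symmetry and Chernoff's bound, the probability in question is at most $2^Me^{-\Psi^*(m)}$.

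Fix $m\in[0,1)^M$. Let $S=\{i:m_i>0\}$, $n=|S|$ and $a=\nabla\Psi^*(m)$, and put $a_j=0$ for $j>M$. Write $\E_a$ for the expectation under Haar measure tilted by $e^{\sum a_iU_{ii}}$, so that $\E_aU_{ii}=m_i$. For $i\in S$ and $j\ne i$, the infinitesimal rotation of rows $i$ and $j$ acts by $\partial U_{i\cdot}=U_{j\cdot}$ and $\partial U_{j\cdot}=-U_{i\cdot}$. Invariance of Haar measure gives $\E\,\partial\big(U_{ji}e^{\sum a_kU_{kk}}\big)=0$, that is,
\[
m_i=a_i\E_aU_{ji}^2-a_j\E_aU_{ij}U_{ji}\le(a_i+a_j)\E_aU_{ji}^2 .
\]
The inequality uses Cauchy--Schwarz and the invariance of the tilted law under transposition. Also $\sum_{j\ne i}\E_aU_{ji}^2=1-\E_aU_{ii}^2\le1-m_i^2$. Therefore
\begin{equation}\label{eq:ward}
\sum_{i\in S}a_i\frac{1-m_i^2}{m_i}\ge\sum_{i\in S}\sum_{j\ne i}\frac{a_i}{a_i+a_j}=n(N-n)+\binom n2\ge n\Big(N-\frac{M+1}2\Big).
\end{equation}

Define a continuous, piecewise smooth path from $m$ to $0$ by $y(m_i(t))=(y(m_i)-t)_+$ and $m_i(t)\ge0$. Its positive coordinates satisfy $\dot m_i=-(1-m_i^2)/m_i$. By \eqref{eq:ward},
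\[
-\frac{\mathrm d}{\mathrm dt}\Psi^*(m(t))\ge\Big(N-\frac{M+1}2\Big)\,\#\{i:y(m_i)>t\}.
\]
Integrating and using $\Psi^*(0)=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:laplace}]
We use two identities for hypergeometric series in the zonal polynomials $C_\kappa(x)$, $x\in\R^N$. The generalized Pochhammer symbol is $[c]_\kappa=\prod_{(i,j)\in\kappa}(c+j-1-\frac{i-1}2)$. James's formula \cite[Theorem 7.4.1]{Mu} states that
\[
\E e^{\sum a_iU_{ii}}=F(x):={}_0F_1(\tfrac N2;x)=\sum_\kappa\frac{C_\kappa(x)}{[N/2]_\kappa\,|\kappa|!},\qquad x_i=a_i^2/4 .
\]
A special case of Kaneko's formula \cite{Ka} (see also \cite[Chapter 13]{Fo}) is
\[
F_n(x):={}_2F_1\big(-n,\,n+\tfrac{N-1}2;\,\tfrac N2;\,-x\big)=\E\prod_{j=1}^n\prod_{i=1}^N\Big(1+\frac{x_i}{t_j}\Big),
\]
where $t\in[0,1]^n$ has density proportional to $\prod_jt_j^N\prod_{j<k}|t_j-t_k|^4$.

Let $x\ge0$, and let $\bar x$ be the constant vector with the same mean. The inequality of arithmetic and geometric means gives $F_n(x)\le F_n(\bar x)$. The term $\kappa$ of $F_n(x/n^2)$ is the nonnegative term $\kappa$ of $F(x)$ multiplied by
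\[
(-n^2)^{-|\kappa|}\,[-n]_\kappa\,[n+\tfrac{N-1}2]_\kappa .
\]
This factor tends to $1$. It vanishes if $\kappa_1>n$, and otherwise lies between $0$ and $(1+N/n)^{2|\kappa|}$. By dominated convergence $F_n(x/n^2)\to F(x)$. Hence $F(x)\le F(\bar x)=\E e^{s\tr U}$, with $s^2=|a|^2/N$.

The odd moments of $\tr U$ vanish. The moment $\E(\tr U)^{2k}$ is the dimension of the space of invariants in $(\R^N)^{\otimes2k}$, which is spanned by the $(2k-1)!!$ pairings. Thus $\E e^{s\tr U}\le e^{s^2/2}$.
\end{proof}

For Theorem~\ref{thm:pos} we need a two-replica estimate. Put $y_0=4LK$ and $\bar y=\min\{y,y_0\}$. The \emph{overlap} of $u,u'\in\Omega$ is the vector $q\in[-1,1]^L$ of inner products of their blocks.

\begin{lemma}[Two replicas]\label{lem:two}
In either case of Theorem~\ref{thm:pos}, there are functions $0<\tilde\varphi_i\le\varphi_i$ with $\int\tilde\varphi_i\dd u\ge e^{-o(N)}$ and the following property. Let $k_i(q)$ be the mean of $\tilde\varphi_i(u)\tilde\varphi_i(u')$ over uniform pairs with overlap $q$. Then, uniformly in $q$,
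\begin{equation}\label{eq:k}
\log k_i(q)\le\Big(N-\frac M2\Big)\sum_{l}\bar y(q_l)+o(N).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$. Since $\varphi\le e^{NLK}$, we have $k\le e^{2NLK}$. So \eqref{eq:k} holds if some $y(q_l)\ge y_0$, and we may assume that all $y(q_l)<y_0$.

We will choose $\log\tilde\varphi$ to be $O(N)$-Lipschitz. Then $\log k$ is $O(N)$-Lipschitz in the angles $\arccos q_l$. For independent uniform $u,u'$, these angles are independent, each with density at least $\pi^{-1}e^{-Ny(q_l)}$. Let $\lambda\in[-e^{2y_0},e^{2y_0}]^L$ and $\Lambda=\diag(\lambda)$. Restricting the integral below to a box of angles of side $1/N$ gives
\begin{equation}\label{eq:local}
k(q)\,e^{N\lambda\cdot q-N\sum_ly(q_l)}\le O(N^L)\,\mathcal L(\lambda),\qquad
\mathcal L(\lambda)=\iint\tilde\varphi(u)\tilde\varphi(u')e^{N\langle u,\Lambda u'\rangle}\dd u\dd u' .
\end{equation}
In case (a), take $\tilde\varphi=\varphi$ and $\lambda=0$. Then \eqref{eq:local} gives \eqref{eq:k}, because $MLy_0=o(N)$.

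\emph{Truncation in case (b).} Applying $\Tr(e_l\,\cdot)$ to $C(T-H)=I$ gives $|t_l-1|\le LK$. So Property~\ref{prp:gauss} applies to $A=T-H$, and
\begin{equation}\label{eq:phi}
\varphi(u)\dd u=e^{o(N)}\Pr(\mathcal A,\ \hat g\in\mathrm du),\qquad g=N^{-1/2}C^{1/2}z,
\end{equation}
where $z$ is a standard Gaussian vector. Put $X_\lambda=C^{1/2}\Lambda C^{1/2}$. By functional calculus, define the symmetric matrix $\rho_\lambda$ by $\|\rho_\lambda\|<1$ and $X_\lambda=\rho_\lambda(I-\rho_\lambda^2)^{-1}$. Let
\[
b_\lambda=X_\lambda\rho_\lambda,\qquad W_\lambda=C^{-1/2}b_\lambda C^{-1/2},\qquad
\tilde\varphi(u)=\varphi(u)\exp\Big\{-\frac N2\max_\lambda\big|\langle u,W_\lambda u\rangle-\Tr b_\lambda\big|\Big\},
\]
where the maximum is over the cube above. The map $\lambda\mapsto W_\lambda$ is bounded and equicontinuous in operator norm, uniformly in $N$. In particular $\log\tilde\varphi$ is $O(N)$-Lipschitz. The variable $\langle g,W_\lambda g\rangle$ has mean $\Tr b_\lambda$ and variance $O(1/N)$. Using finite nets in $\lambda$, we see that the maximum at $u=\hat g$ tends to $0$ in probability. By \eqref{eq:phi}, $\int\tilde\varphi\dd u\ge e^{-o(N)}$.

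\emph{The Laplace transform.} Fix $\lambda$ and omit it from the notation. Since $|g-\hat g|=o(1)$ on $\mathcal A$, equation \eqref{eq:phi} gives
\[
\mathcal L\le e^{\tr b+o(N)}\,\E\exp\big\{\langle z,Xz'\rangle-\tfrac12\langle z,bz\rangle-\tfrac12\langle z',bz'\rangle\big\}
=e^{\tr b+o(N)}\det\big((I+b)^2-X^2\big)^{-1/2}.
\]
Here $z'$ is an independent copy of $z$. The integral converges because $I+b\pm X=(I\mp\rho)^{-1}\succ0$. Put $Q_l=C^{1/2}e_lC^{1/2}$ and $r_l=\Tr(Q_l\rho)$. Then $\Tr b=\lambda\cdot r$, so
\begin{equation}\label{eq:lap}
\tfrac1N\log\mathcal L\le\lambda\cdot r-\Tr y(\rho)+o(1).
\end{equation}
The $Q_l$ are positive semidefinite, $\Tr Q_l=1$, and their Gram matrix $(\Tr Q_lQ_k)$ is $\Gamma$. By Jensen's inequality and the bound for a Gram matrix, for all $j\ge1$,
\[
\sum_lr_l^{2j}\le\sum_l\big(\Tr(Q_l|\rho|^j)\big)^2\le\|\Gamma\|\Tr\rho^{2j}.
\]
Let $\gamma=M/(2N)\le1/\|\Gamma\|$. Summing the series for $y$ yields $\Tr y(\rho)\ge\gamma\sum_ly(r_l)$.

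Now choose $\lambda_l=\gamma y'(q_l)=\gamma q_l/(1-q_l^2)$, which lies in the cube. By convexity of $y$, the right side of \eqref{eq:lap} is at most $\lambda\cdot q-\gamma\sum_ly(q_l)+o(1)$. Together with \eqref{eq:local}, this proves \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Condition on the determinants of the $O_{l,i}$ and absorb fixed reflections into the $H_i$. The hypotheses are unchanged, so we may take the $O_{l,i}$ Haar distributed on $SO(N)$. For $N\ge3$ this group is transitive on pairs of unit vectors with a given inner product. Let
\[
Y=\int\prod_i\tilde\varphi_i(O_iu_i)\dd U\le e^{-NM\Delta_N}.
\]
By Lemma~\ref{lem:two}, $\E Y\ge e^{-o(NM)}$. The overlaps of two configurations $(U_l)$ and $(U_l')$ are diagonal entries of the independent Haar matrices $U_l^TU_l'$. Hence, with a single Haar matrix $U$,
\[
\E Y^2\le e^{o(NM)}\bigg(\E\exp\Big\{\Big(N-\frac M2\Big)\sum_{i=1}^M\bar y(U_{ii})\Big\}\bigg)^L .
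\]
Round each $\bar y(U_{ii})$ down to a multiple of $1/N$. There are at most $(Ny_0+1)^M$ outcomes. By Property~\ref{prp:tail}, each contributes at most $2^Me^{M+My_0/2}$ to the inner expectation. Thus $\E Y^2\le e^{o(NM)}$.

The Paley--Zygmund inequality now gives $\Pr(\Delta_N\le o(1))\ge e^{-o(NM)}$. On the other hand, $\Delta_N$ is a $K\sqrt{L/M}$-Lipschitz function of $(O_{l,i})$. By Property~\ref{prp:conc},
\[
\Pr(|\Delta_N-\E\Delta_N|\ge t)\le2e^{-cNMt^2/(LK^2)}.
\]
These two bounds force $\limsup\E\Delta_N\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $\gamma\in(\alpha/\kappa,\alpha/2)$. Let $\Pi$ be a projection of rank $\lceil\gamma N\rceil$, and let $H_i=p\Pi$ with $p>0$ to be chosen. The equation $\Tr(tI-p\Pi)^{-1}=1$ has a solution $t>p$, and it satisfies $t-p\ge\gamma$. So the family is at high temperature for every $p$. Moreover $\Gamma_i=\Tr C_i^2\le\|C_i\|\le1/\gamma$, which gives $M\Gamma_i\le\kappa N$.

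The set $\mathcal V$ of $N\times M$ matrices with orthonormal columns has dimension $d=M(N-\frac{M+1}2)$. We claim that, for $r\le1$, it has an $r$-net in operator norm with at most $18^{NM}r^{-d}$ points. Cover $\mathcal V$ by at most $9^{NM}$ balls of radius $1/4$ with centres in $\mathcal V$. Let $U,U'\in\mathcal V$ lie in the ball around $U_0$, and put $D=U-U'$. Since $(U+U')^TD$ is skew-symmetric, the symmetric part of $U_0^TD$ satisfies $\|\sym(U_0^TD)\|\le\|D\|/4$. The linear map $D\mapsto D-U_0\sym(U_0^TD)$ has rank $d$, and it changes these distances by a factor in $[3/4,5/4]$. By comparison of volumes, the ball contains at most $(2/r)^d$ points of $\mathcal V$ that are $r$-separated. This proves the claim.

Let $\Xi(U)=\sum_i|(I-\Pi)O_iu_i|^2$. Property~\ref{prp:gauss} with $A=\Pi+r^{-2}(I-\Pi)$ gives
\[
\int\exp\Big\{-\frac N{2r^2}|(I-\Pi)u|^2\Big\}\dd u\le r^{(1-\gamma)N}e^{o(N)}.
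\]
By Markov's inequality, $\Pr(\Xi(U)\le4Mr^2)\le(e^{2+o(1)}r^{1-\gamma})^{NM}$ for fixed $U$. If $\min_{\mathcal V}\Xi\le Mr^2$, then $\Xi\le4Mr^2$ at some point of the net. Hence
\[
\Pr\big(\min\nolimits_{\mathcal V}\Xi\le Mr^2\big)\le\big(18\,e^{2+o(1)}r^{\alpha/2-\gamma}\big)^{NM}.
\]
Fix $r$, independently of $p$, so small that this tends to $0$. Outside this event, $\frac1{NM}\log J_N\le\frac p2(1-r^2)$.

The points within distance $r/2$ of a unit vector in the range of $\Pi$ have measure at least $(r/6)^N$. So $\frac1N\log I_{N,i}\ge\frac p2(1-r^2/4)-\log(6/r)$. With probability tending to $1$ we get $\Delta_N\ge\frac38pr^2-\log(6/r)$, which exceeds $1$ for large $p$.
\end{proof}

Theorem~\ref{thm:neg} rests on two lemmas. The first shows that each column condenses.

\begin{lemma}[Condensation]\label{lem:cond}
At low temperature there is $\delta_1>0$ with the following property. For every $\epsilon>0$ there are $\delta_2,c>0$ and subspaces $V_{1,i},V_{2,i}\subset\R^{LN}$ such that, for large $N$, $\dim V_{1,i}\le\epsilon N$, $\dim V_{2,i}=o(N)$ and
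\[
\int_{\mathcal E_i}\varphi_i\dd u\le e^{-cN},\qquad\text{where }\ \mathcal E_i=\{u\in\Omega:\ |\Pi_{V_{1,i}}u|<\delta_1,\ |\Pi_{V_{2,i}}u|<\delta_2\}.
\]
\end{lemma}

\begin{proof}
For $R\ge2$ let $\psi_R(x)=\max\{x,1/R\}$, and let $\phi_R$ be the primitive of $-1/\psi_R$ with $\phi_R(1)=0$. For diagonal $T$, put $f_R(T)=\sum_lt_l+\tau\,\phi_R(T-H)$. Since $\phi_R\ge\phi_2$ and $\phi_2$ decreases,
\[
f_R(T)\ge\sum_l\big(t_l+\phi_2(t_l+K)\big),
\]
and the right side tends to infinity with $\|T\|$. Also $f_R((K+1)I)\le L(K+1)$. So $f_R$ has a minimizer $T_R$, bounded uniformly in $R$, and
\begin{equation}\label{eq:stat}
\tau\big(e_l\,\psi_R(T_R-H)^{-1}\big)=1\qquad\text{for all }l .
\end{equation}
Let $T_R\to T$ along a sequence $R\to\infty$. Let $\nu_R$ and $\nu$ be the spectral measures of $T_R-H$ and $T-H$, each of mass $L$. By \eqref{eq:stat}, $\nu_R((-\infty,0])\le L/R$, so $T\succeq H$.

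For $s>0$ and $R\ge1/s$ we have $\psi_R(x)\le x_++s$. Passing to the limit in \eqref{eq:stat} gives $\tau(e_l(T+sI-H)^{-1})\le1$. These numbers increase as $s\downarrow0$, and by Definition~\ref{def:low} they do not all tend to $1$. Therefore
\[
d:=L-\int x^{-1}\dd\nu>0 .
\]
In particular $\nu(\{0\})=0$, and $\Phi:=\sum_lt_l-L-\int\log x\dd\nu$ is finite.

\emph{Lower bound on $I_{N,i}$.} Put $A=\psi_R(T_R-H_i)$. On $\Omega$ we have $\langle u,H_iu\rangle\ge\sum_lt_{R,l}-\langle u,Au\rangle$. By \eqref{eq:stat} and polynomial approximation, $\Tr(e_lA^{-1})\to1$. Property~\ref{prp:gauss} gives
\[
\tfrac2N\log I_{N,i}\ge\sum_lt_{R,l}-L-\int\log(x_++s)\dd\nu_R-o(1).
\]
Letting $R\to\infty$ and then $s\downarrow0$ shows that $\frac2N\log I_{N,i}\ge\Phi-o(1)$.

\emph{Upper bound on $\mathcal E_i$.} Put $\delta_1^2=d/12$. Choose $\zeta>0$, not an atom of $\nu$, with $\nu([0,\zeta])<\epsilon$. Set
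\[
s=\frac{\zeta d}{2L},\qquad K'=\|T\|+K,\qquad\delta_2^2=\frac{sd}{8K'} .
\]
Let $V_{1,i}$ and $V_{2,i}$ be the spectral subspaces of $T-H_i$ for $(-\infty,\zeta]$ and $(-\infty,-s]$. Their dimensions are as required. Define $\psi(x)=x-s$ for $x>\zeta$ and $\psi(x)=x_++s$ for $x\le\zeta$. The matrix $A=\psi(T-H_i)$ satisfies
\[
sI\preceq A\preceq T-H_i-sI+3s\,\Pi_{V_{1,i}}+K'\,\Pi_{V_{2,i}} .
\]
On $\mathcal E_i$ we thus have $\langle u,H_iu\rangle\le\sum_lt_l-sL+\frac38sd-\langle u,Au\rangle$. Moreover,
\[
\int\log\frac x{\psi(x)}\dd\nu\le\int_{x>\zeta}\frac s{x-s}\dd\nu\le\frac{s(L-d)}{1-s/\zeta}\le s\Big(L-\frac d2\Big).
\]
Property~\ref{prp:gauss} now gives
\[
\frac2N\log\int_{\mathcal E_i}e^{\frac N2\langle u,H_iu\rangle}\dd u\le\Phi-\frac{sd}8+o(1).
\]
Comparing with the lower bound proves the lemma.
\end{proof}

The second lemma shows that linearly many condensates carry a cost of order $N^2$.

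\begin{lemma}[Cost of condensation]\label{lem:cost}
For all $\gamma,\delta\in(0,1]$ there are $\epsilon,c>0$ such that the following holds for large $N$. Fix a block $l$, a set $S\subset\{1,\dots,M\}$ with $n=|S|\ge\gamma N$, and subspaces $V_i\subset\R^N$ of dimension at most $\epsilon N$. Then, with probability at least $1-2e^{-cN^2}$,
\[
Y_S:=\int\prod_{i=1}^M\varphi_i(O_iu_i)\prod_{i\in S}\mathbf 1\big\{|\Pi_{V_i}O_{l,i}u_{l,i}|\ge\delta\big\}\dd U\le e^{-cN^2}.
\]
\end{lemma}

\begin{proof}
We may assume that all $V_i$ are nonzero. For unit vectors $v=(v_i)_{i\in S}$, let $\sigma_j$ be the singular values of the matrix with these columns, and put
\[
\mathcal S(v)=\sum_j\min\{\sigma_j^4,81\}\le\sum_{i,j\in S}\langle v_i,v_j\rangle^2 .
\]
This function is $108\sqrt N$-Lipschitz in Frobenius norm. Let $s_0=n+n(n-1)/N$ and $h=\gamma^2\delta^4/5$. Let $\mathcal G$ be the event that $\mathcal S(v)\ge s_0-hN/2$ for all choices of unit vectors $v_i\in O_{l,i}^TV_i$.

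\emph{The event $\mathcal G$ is likely.} For independent uniform $v_i$, the largest singular value exceeds $3$ with exponentially small probability, by the standard bound on the norm of a Gaussian matrix. Hence $\E\mathcal S=s_0-o(1)$. By Property~\ref{prp:conc}, $\Pr(\mathcal S<s_0-hN/4)\le e^{-c_1N^2}$, with $c_1=c_1(h)>0$. Take $r$-nets of the unit spheres of the $V_i$, with $r=h/432$. Their product has at most $(3/r)^{\epsilon N^2}$ points. The rotations send each of these points to independent uniform vectors, and passing to the net changes $\mathcal S$ by at most $hN/4$. For small $\epsilon$, a union bound gives $\Pr(\mathcal G^c)\le e^{-c_1N^2/2}$.

\emph{Condensation makes $\mathcal G$ unlikely.} Fix $U$, and consider the probability measure $\prod_i\varphi_i(O_iu_i)\dd O$. Condition on all vectors $w_i=O_iu_i$, and suppose that $\rho_i:=|\Pi_{V_i}w_{l,i}|\ge\delta$ for $i\in S$. The $O_{l,i}$ are then independent and uniform subject to $O_{l,i}u_{l,i}=w_{l,i}$. Hence
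\[
v_i:=\rho_i^{-1}O_{l,i}^T\Pi_{V_i}w_{l,i}=\rho_iu_{l,i}+\sqrt{1-\rho_i^2}\;\xi_i\ \in\ O_{l,i}^TV_i,
\]
where the $\xi_i$ are independent uniform unit vectors orthogonal to $u_{l,i}$. Thus, conditionally,
\[
\E v_iv_i^T=\frac IN+\omega_i\Big(u_{l,i}u_{l,i}^T-\frac IN\Big),\qquad\omega_i=\frac{N\rho_i^2-1}{N-1}\ge\frac{\delta^2}2 .
\]
Since the columns of $U_l$ are orthogonal, $\E\langle v_i,v_j\rangle^2=(1-\omega_i\omega_j)/N$ for $i\ne j$. So $\E\mathcal S(v)\le s_0-hN$ for large $N$. By Property~\ref{prp:conc}, applied to the $\xi_i$, the conditional probability of $\mathcal G$ is at most $e^{-c_2N^2}$, with $c_2=c_2(h)>0$.

Integrating over $w$ and $U$ gives $\E[Y_S\mathbf 1_{\mathcal G}]\le e^{-c_2N^2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\gamma=\alpha/(2L+1)$, and take $\delta_1$ from Lemma~\ref{lem:cond}. Take $\epsilon$ from Lemma~\ref{lem:cost} for the pair $(\gamma,\delta_1/\sqrt L)$. With this $\epsilon$, take $\delta_2$ and the subspaces from Lemma~\ref{lem:cond}.

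A subspace $V\subset\R^{LN}$ is contained in $\bigoplus_le_lV$. So $|\Pi_Vu|\ge\delta$ implies $|\Pi_{e_lV}u|\ge\delta/\sqrt L$ for some $l$. For each $i$, the space $\Omega$ is therefore covered by sets of $2L+1$ types: the set $\mathcal E_i$, and the sets
\[
\big\{|\Pi_{e_lV_{j,i}}u|\ge\delta_j/\sqrt L\big\},\qquad j\in\{1,2\},\ l\le L .
\]
For every $U$, at least $n=\lceil M/(2L+1)\rceil\ge\gamma N$ of the points $O_iu_i$ lie in sets of the same type. Hence \eqref{eq:ratio} is bounded by a sum of at most $(2L+1)2^M$ restricted integrals, one for each type and each set of $n$ columns.

An integral of the first type has mean at most $e^{-cNn}$. Lemma~\ref{lem:cost} applies to all the others: for $j=1$ by the choice of $\epsilon$, and for $j=2$ because $\dim V_{2,i}=o(N)$. By Markov's inequality and a union bound, $e^{-NM\Delta_N}\le e^{-c'N^2}$ with probability tending to $1$, where $c'>0$ depends only on $H$, $K$ and $\alpha$. As $M\le N$, this gives $\Delta_N\ge c'$. The final assertion follows by combining this with Theorem~\ref{thm:pos}(a).
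\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(a) We use the quadratic replica coupling of Guerra and Toninelli \cite{GT}. For $M=1$ this is a multi-species spherical spin glass, whose annealed phase is studied in \cite{Su}.

Let $b=\|B\|$ and $X(U)=\frac N2\sum_i\langle u_i,H_iu_i\rangle$. If $q_i$ is the overlap of $u_i$ and $u_i'$, then
\[
\E X(U)X(U')=\frac N2\sum_i\langle q_i,Bq_i\rangle\le b\,Q,\qquad Q:=\frac N2\sum_i|q_i|^2 .
\]
Let $0<s<1$. Writing $e^{x^2/2}=\E e^{xz}$ with $z$ standard Gaussian, and applying Property~\ref{prp:laplace} to each $U_l^TU_l'$, we obtain
\begin{equation}\label{eq:Q}
\iint e^{sQ}\dd U\dd U'\le(1-s)^{-LM/2}.
\end{equation}
For $t\in[0,1]$ put $J(t)=\int e^{\sqrt tX}\dd U$ and $D(t)=\log\E J(t)-\E\log J(t)\ge0$. Here $\log\E J(t)=\frac{tNM}4\sum_{l,k}B_{lk}$. Let $[\,\cdot\,]_t$ denote the average over two independent samples from the Gibbs measure of $\sqrt tX$. Gaussian integration by parts gives $D'(t)\le\frac b2\E[Q]_t$.

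Take $\lambda=(1-b)/2$. Two applications of Jensen's inequality, followed by \eqref{eq:Q} with $s=b+\lambda=1-\lambda$, give
\begin{align*}
\lambda\,\E[Q]_t&\le\E\log\iint e^{\sqrt t(X(U)+X(U'))+\lambda Q}\dd U\dd U'-2\,\E\log J(t)\\
&\le2D(t)+\frac{LM}2\log\frac1\lambda .
\end{align*}
Since $D(0)=0$, Gr\"onwall's inequality yields $D(1)\le c_BM$. This proves (a).

(b) For $b<1$, apply (a) at ranks $M$ and $1$ to get $\E\Delta_N\to0$. For $b=1$, we have $D'\le LNM/4$, and (a) applies to the profile $(1-\epsilon)B$ for every $\epsilon>0$. So $D(1)=o(NM)$ at both ranks, with the same conclusion.

Now let $b>1$. By Gaussian concentration, almost surely the $H_i$ are eventually bounded in norm by a deterministic constant, and they converge uniformly in $i\le N$ to an operator-valued semicircular element $H$ \cite{Sh,AZ}. The numbers $c_l=\tau(e_l(T-H)^{-1})$ satisfy the Dyson equation
\[
t_l=\frac1{c_l}+\sum_kB_{lk}c_k .
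\]
It holds for large $T$, and hence by analyticity on the whole convex domain in \eqref{eq:range}. Differentiating gives $(\diag(c_l^{-2})-B)\,G=I$, where
\[
G_{lk}=\tau\big(e_l(T-H)^{-1}e_k(T-H)^{-1}\big)
\]
is a Gram matrix. Thus $B\prec\diag(c_l^{-2})$ throughout \eqref{eq:range}. If $(1,\dots,1)$ were in the closure of that set, then $B\preceq I$, and $b\le1$ by the Perron--Frobenius theorem. So the family is almost surely at low temperature. Insert independent rotations, which does not change the law of $\Delta_N$, and apply Theorem~\ref{thm:neg} conditionally on the $H_i$.
\end{proof}

\end{document}
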